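# Largest Sample Identifying Complexity of Encrypted Control Systems Under State Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** The security of an encrypted control system can be measured by the error of an adversary who probes the closed loop and identifies it by least squares. Existing designs enlarge a lower bound on this error by reducing the trace of a controllability Gramian. This paper asks how small feedback can make each eigenvalue of the Gramian, and how large it can make the error itself. Both answers are governed by the controllability indices $\nu_1\ge\dots\ge\nu_m$ of the plant. Exactly $n-\max_i(\nu_i+i-1)$ of the $n$ eigenvalues can be driven to zero. The optimal trade-off between the error and the control costs is determined up to constant factors. For plants with $1<m<n$ inputs, it shows that trace minimization misses the largest error by a factor proportional to the ratio of probing variance to noise variance. For single-input plants, the optimum at large variance ratio is found in closed form and is approached by moving all poles but one toward $\pm1$.

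## 1. Introduction

Encrypted control lets an untrusted server evaluate a control law on encrypted signals (Kogiso and Fujita, 2015). If the keys are renewed at every step, an adversary who wants a model of the plant must break one key for each sample. The security level therefore depends on how many samples identification requires. Teranishi et al. (2023) formalized this dependence by the sample identifying complexity, a lower bound on the adversary's expected estimation error.

Teranishi and Kogiso (2022) studied an adversary who injects Gaussian inputs and applies least squares. Their complexity decreases with the trace of a controllability Gramian. They accordingly suggested choosing the feedback gain to make the Gramian's eigenvalues small and the loop as stable as possible. For a passive eavesdropper, Teranishi and Kogiso (2023) showed that an $H_2$ optimal controller maximizes a similar trace bound, and that bound is used in the recent post-quantum design of Park and Kogiso (2026). However, a trace is dominated by the large eigenvalues, whereas the estimation error is dominated by the small ones. Feedback preserves controllability, so no eigenvalue can vanish. *Which eigenvalues can feedback bring close to zero, at what cost, and how much error can it thereby force on the adversary?*

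This paper answers the question for every controllable plant. Let the plant have $n$ states, $m$ independent inputs and controllability indices $\nu_1\ge\dots\ge\nu_m$. Put $\nu_{m+1}=0$ and
$$
\kappa=\max_{1\le i\le m}(\nu_i+i-1),\qquad d=\min_{1\le i\le m+1}(\nu_i+i-1). \tag{1}
$$
We prove three results.

1. Under all stabilizing gains, the $\kappa$ largest eigenvalues of the Gramian stay bounded away from zero. A gain of norm $g$ can reduce all the others to order $g^{-2}$, and no further (Theorem 4).
2. Let $R$ be the ratio of probing variance to noise variance. If the traces of the input and noise Gramians are limited to $P_1$ and $P_2$, the largest asymptotic error from $N$ samples has order $\min\{R,P_1^{d-1},P_2\}/(NR)$ (Theorem 6). Trace minimization gives only order $1/(NR)$.
3. For $m=1$, the best constant at large $R$ is given by a maximum of $n$ explicit numbers. It can exceed that of the trace minimizer by a factor exponential in $n$ (Theorem 9).

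Several earlier lines of work are related. Li et al. (2026) use feedback to make noise-free consensus data rank deficient, in a setting without probing. Degeneration under high gain is studied through almost invariant subspaces (Willems, 1981), asymptotic orders of reachability (Özveren et al., 1987) and limits of feedback orbits (Hinrichsen and O'Halloran, 1995). Olshevsky (2015) shows that clustered poles can force a small Gramian eigenvalue in a given system. To our knowledge, the count $n-\kappa$, the exponent $d-1$ and the single-input optimum are new. Borrowed tools are credited where they are used.

Section 2 fixes notation and recalls the security notion and the Brunovský form. Section 3 describes the attack and computes its asymptotic error. Section 4 proves the main results. Section 5 gives examples, and Section 6 concludes.

## 2. Preliminaries

### 2.1 Notation

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_{\mathrm F}$ the Frobenius norm. The eigenvalues of a symmetric matrix $X$ are $\mu_1(X)\ge\dots\ge\mu_n(X)$. The positive constants $c,C$ depend only on the plant $(A,B)$ and may change from line to line. We write $x\asymp y$ if $cy\le x\le Cy$.

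For a matrix function $f$ analytic near the closed unit disc, put
$$
\|f\|_2^2=\frac1{2\pi}\int_0^{2\pi}\|f(e^{\mathrm i\omega})\|_{\mathrm F}^2\,d\omega,\qquad
\mathsf M(f)=\exp\Big(\frac1{2\pi}\int_0^{2\pi}\log\|f(e^{\mathrm i\omega})\|_{\mathrm F}\,d\omega\Big).
$$
The geometric mean $\mathsf M$ is multiplicative on scalar functions. We use the classical inequalities
$$
\|f(0)\|_{\mathrm F}\le\mathsf M(f)\le\|f\|_2,\qquad \|q\|_2\le2^n\,\mathsf M(q), \tag{2}
$$
where $q$ is a complex scalar polynomial of degree at most $n$. The last one is due to Mahler (1960).

### 2.2 Security of encrypted control systems

The following notion is that of Teranishi et al. (2023). Quantization is neglected, as in Teranishi and Kogiso (2022).

**Definition 1.** Let $\epsilon$ be the adversary's estimation error from $N$ samples. A *sample identifying complexity* is a function $\gamma(N)\le\mathbb E[\epsilon]$. With $\lambda$-bit keys renewed at each step and a computer of speed $\Upsilon$, the *sample deciphering time* is $\tau(N)=2^\lambda N/\Upsilon$. Given thresholds $\gamma_c$ and $\tau_c$, the system is *secure* if $\gamma(N)<\gamma_c$ implies $\tau(N)>\tau_c$.

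The largest admissible $\gamma$ is $\mathbb E[\epsilon]$ itself. If $\mathbb E[\epsilon]\sim\Gamma/N$, then for small $\gamma_c$ the adversary needs about $\Gamma/\gamma_c$ samples. Doubling $\Gamma$ is thus worth one bit of $\lambda$.

### 2.3 Gramians and controllability indices

Let $(A,B)\in\mathbb R^{n\times n}\times\mathbb R^{n\times m}$ be controllable with $\operatorname{rank}B=m$. Write $A_F=A+BF$, and let $\mathcal F$ be the set of gains for which $A_F$ is Schur stable. For $F\in\mathcal F$, the input and noise Gramians are
$$
\Psi_1(F)=\sum_{k\ge0}A_F^kBB^\top(A_F^k)^\top\succ0,\qquad \Psi_2(F)=\sum_{k\ge0}A_F^k(A_F^k)^\top\succeq I .
$$

Index the coordinates of $\mathbb R^n$ by the cells of the diagram
$$
\mathcal Y=\{(i,l):1\le i\le m,\ 1\le l\le\nu_i\}.
$$
Let $(A_0,B_0)$ consist of $m$ delay lines, so that $s^+=A_0s+B_0u$ means $s^+_{i,1}=u_i$ and $s^+_{i,l+1}=s_{i,l}$. By the theorem of Brunovský (1970), there are a gain $F_0$ and invertible matrices $T,U$ such that
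$$
TA_{F_0}T^{-1}=A_0,\qquad TBU=B_0 .
$$
Every gain can be written uniquely as $F=F_0+UKT$, and then $TA_FT^{-1}=\bar A:=A_0+B_0K$.

Let $\Phi_1,\Phi_2$ be the two Gramians formed from $(\bar A,B_0)$ in place of $(A_F,B)$. Termwise comparison of the series gives
$$
c\,\Phi_i\preceq T\Psi_i(F)T^\top\preceq C\,\Phi_i\qquad(i=1,2), \tag{3}
$$
uniformly in $F\in\mathcal F$. Hence $\mu_k(\Psi_i)\asymp\mu_k(\Phi_i)$ for every $k$. Also $1+\|F\|\asymp1+\|K\|$.

The $k$th *diagonal* of $\mathcal Y$ is $\mathcal D_k=\{(i,l)\in\mathcal Y:i+l-1=k\}$. The numbers in (1) have a simple meaning. The diagonal $\mathcal D_k$ is nonempty exactly when $k\le\kappa$, and it has all $k$ possible cells exactly when $k\le d$. In particular, $d\le m$, and
$$
\kappa<n\iff d\ge2\iff 1<m<n .
$$
If all indices equal $\nu$, which is the generic case when $n=m\nu$, then $n-\kappa=(m-1)(\nu-1)$ and $d=\min\{m,\nu\}$.

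## 3. Attack Model

We use the closed-loop scenario of Teranishi and Kogiso (2022, Section 4). The plant and controller are
$$
x_{t+1}=Ax_t+Bu_t+w_{t+1},\qquad u_t=Fx_t+r_t,\qquad x_0=w_0,
$$
where $F\in\mathcal F$ and the $w_t$ are i.i.d. $\mathcal N(0,\sigma_w^2I)$. The adversary falsifies the reference $r_t$ but cannot remove the feedback.

**Definition 2.** The adversary injects i.i.d. references $r_t\sim\mathcal N(0,\sigma_u^2I)$, independent of the noise, and deciphers $N=j+1$ consecutive samples. With $y_t=[x_t^\top\ r_t^\top]^\top$, the estimate and its error are
$$
[\hat A_F\ \hat B]=\Big(\sum_{t<j}x_{t+1}y_t^\top\Big)\Big(\sum_{t<j}y_ty_t^\top\Big)^{-1},\qquad
\epsilon=\frac{\|[\hat A_F\ \hat B]-[A_F\ B]\|_{\mathrm F}^2}{n(n+m)} .
$$

Put $R=\sigma_u^2/\sigma_w^2$ and $\Sigma(F)=R\Psi_1(F)+\Psi_2(F)$. The next lemma is the classical asymptotic variance formula for least squares. We include a proof because convergence of the mean is needed.

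**Lemma 3.** For every $F\in\mathcal F$,
$$
\lim_{N\to\infty}N\,\mathbb E[\epsilon]=\Gamma(F):=\frac{\operatorname{tr}\Sigma(F)^{-1}+m/R}{n+m}. \tag{4}
$$

*Proof.* The error matrix is $M_jZ_j^{-1}$, where $M_j=\sum_{t<j}w_{t+1}y_t^\top$ and $Z_j=\sum_{t<j}y_ty_t^\top$. By stability, $Z_j/j$ converges in $L^1$ to $Z=\operatorname{diag}(\sigma_w^2\Sigma,\sigma_u^2I)$. The martingale $M_j$ satisfies $\mathbb E[M_j^\top M_j]=n\sigma_w^2\mathbb E[Z_j]$. By the Minkowski and Burkholder inequalities, all moments of $Z_j/j$ and $M_j/\sqrt j$ are bounded in $j$.

We next bound the moments of $jZ_j^{-1}$. Put $p=n+m$. Given the past, $y_t$ is Gaussian with covariance $\Lambda=\operatorname{diag}(\sigma_w^2I,\sigma_u^2I)$. For $\Theta\succeq0$, the expectation of $\exp(-y^\top\Theta y)$ under such a law is largest when the mean is zero. Successive conditioning gives
$$
\mathbb E\,e^{-\operatorname{tr}\Theta Z_j}\le\mathbb E\,e^{-\operatorname{tr}\Theta W_j},
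$$
where $W_j$ is Wishart with $j$ degrees of freedom and scale $\Lambda$. Set $\Theta=YY^\top$ and integrate over $Y\in\mathbb R^{p\times2k}$. This yields
$$
\mathbb E(\det Z_j)^{-k}\le\mathbb E(\det W_j)^{-k}=O(j^{-pk}),
$$
since $\det W_j/\det\Lambda$ is a product of independent $\chi^2$ variables with $j,\dots,j-p+1$ degrees of freedom. As $\|Z_j^{-1}\|\le(\operatorname{tr}Z_j)^{p-1}/\det Z_j$, each moment of $jZ_j^{-1}$ is bounded for large $j$.

It follows that $jZ_j^{-1}\to Z^{-1}$ in $L^4$. Therefore $j\,\mathbb E\|M_jZ_j^{-1}\|_{\mathrm F}^2\to n\sigma_w^2\operatorname{tr}Z^{-1}$, which is (4). ∎

The inequality between the arithmetic and harmonic means gives
$$
\Gamma(F)\ge\frac{n+m}{R\,(m+\operatorname{tr}\Psi_1)+\operatorname{tr}\Psi_2}. \tag{5}
$$
This is the large-sample bound of Teranishi and Kogiso (2022), except that their formula has $n$ in place of $\operatorname{tr}\Psi_2$. The difference arises because their expansion of $x_t$ keeps only the noise terms $w_0$ and $w_t$. We now maximize the left side of (5).

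## 4. Sample Identifying Complexity

### 4.1 Eigenvalues of the controllability Gramian

The first theorem determines how far each eigenvalue can be reduced.

**Theorem 4.** There is $g_0$ such that, for all $g\ge g_0$,
$$
\inf_{F\in\mathcal F,\ \|F\|\le g}\mu_k(\Psi_1(F))\asymp
\begin{cases}1,&k\le\kappa,\\ g^{-2},&k>\kappa.\end{cases}
$$
One gain attains the order $g^{-2}$ for all $k>\kappa$ simultaneously.

The lower bounds use the following representation. Let
$$
X(z)=(I-z\bar A)^{-1}B_0,\qquad G(z)=B_0^\top X(z).
$$
Since $X=B_0+z\bar AX$, row $(i,l)$ of $X$ is $z^{l-1}$ times row $i$ of $G$. For $v\in\mathbb C^n$, let $p_v(z)$ be the row vector whose $i$th entry is $\sum_lv_{i,l}z^{l-1}$. Then $v^\top X=p_vG$, and Parseval's identity gives
$$
v^*\Phi_1v=\|p_vG\|_2^2,\qquad \|p_v\|_2=\|v\|,\qquad \|G\|_2^2\le\operatorname{tr}\Phi_1 . \tag{6}
$$
For every stabilizing gain, $G$ is analytic near the closed disc and $G(0)=I$.

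*Proof of Theorem 4.* By (3), it suffices to work with $\Phi_1$ and $K$.

*Step 1: the $\kappa$ largest eigenvalues.* Choose $i$ with $\kappa=\nu_i+i-1$. The diagram contains the rectangle $\{1,\dots,i\}\times\{1,\dots,\nu_i\}$. The complex rank-one matrices of this size form a projective variety of dimension $\nu_i+i-2=\kappa-1$, the Segre variety. By the projective dimension theorem, any $\kappa-1$ homogeneous linear equations have a solution on it.

Hence there is $v\ne0$, orthogonal to the first $\kappa-1$ eigenvectors of $\Phi_1$, such that $p_v(z)=q(z)\alpha$. Here $q$ is a scalar polynomial of degree less than $n$, and $\alpha$ is a constant unit row vector. The scalar function $f=\alpha G\alpha^*$ satisfies $f(0)=1$ and $|f|\le\|\alpha G\|$. By (2) and (6),
$$
\sqrt{\mu_\kappa(\Phi_1)}\,\|v\|\ge\|q\,\alpha G\|_2\ge\|qf\|_2\ge\mathsf M(q)\mathsf M(f)\ge2^{-n}\|v\| .
$$
Thus $\mu_\kappa(\Phi_1)\ge4^{-n}$ for every stabilizing $K$. The gain $K=0$ gives $\Phi_1=I$. This settles the case $k\le\kappa$.

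*Step 2: a lower bound in terms of the gain.* Let $v$ be real and put $s^2=v^\top\Phi_1v$, so that $\|v^\top\bar A^lB_0\|\le s$ for every $l$. The identity
$$
A_0^k=\bar A^k-\sum_{l<k}\bar A^lB_0KA_0^{k-1-l}
$$
gives $\|v^\top A_0^kB_0\|\le(1+k\|K\|)s$. Since $\sum_{k<n}\|v^\top A_0^kB_0\|^2=\|v\|^2$, we obtain
$$
\mu_n(\Phi_1)\ge c\,(1+\|K\|^2)^{-1}. \tag{7}
$$

*Step 3: a gain that attains the bound.* Suppose $\kappa<n$. For $\theta\ge1$, define $K$ by $(Ks)_1=0$ and $(Ks)_{i+1}=\theta s_{i,1}$ for $i<m$. Then $\|K\|=\theta$. With entries outside $\mathcal Y$ read as zero,
$$
(\bar A^\top v)_{i,l}=v_{i,l+1}+\theta\,v_{i+1,1}\mathbf 1_{\{l=1\}} .
$$
Thus $\bar A^\top$ moves entries from each diagonal to the preceding one. It follows that $\bar A^\kappa=0$, so $K$ is stabilizing.

Define
$$
\ell_k(v)=\sum_{(i,l)\in\mathcal D_k}\theta^iv_{i,l},\qquad \mathcal V=\{v\in\mathbb R^n:\ell_1(v)=\dots=\ell_\kappa(v)=0\}.
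$$
The subspace $\mathcal V$ has dimension $n-\kappa$. It is invariant under $\bar A^\top$, because $\ell_k(\bar A^\top v)=\ell_{k+1}(v)$ and $\ell_{\kappa+1}=0$.

For $k\le m$, the weight of the cell $(k,1)$ in $\ell_k$ is at least $\theta$ times every other weight. Hence each $v\in\mathcal V$ satisfies $|v_{k,1}|\le\theta^{-1}\sum_{(i,l)\in\mathcal D_k}|v_{i,l}|$. Summing over $k$ gives
$$
\|B_0^\top v\|\le\frac{\sqrt n}{\theta}\|v\|,\qquad
\|\bar A^\top v\|\le\|v\|+\theta\|B_0^\top v\|\le(1+\sqrt n)\|v\| .
$$
By invariance, these bounds apply to every $(\bar A^\top)^kv$. At most $\kappa$ of those vectors are nonzero, so
$$
v^\top\Phi_1v\le C\theta^{-2}\|v\|^2,\qquad v^\top\Phi_2v\le C\|v\|^2\qquad(v\in\mathcal V). \tag{8}
$$
The Courant–Fischer theorem gives $\mu_{\kappa+1}(\Phi_1)\le C\theta^{-2}$. Since $\|F\|\le C\theta$, we may take $\theta$ to be a constant multiple of $g$. ∎

For a rectangular diagram, $n-\kappa$ is the largest dimension of a complex matrix subspace containing no rank-one element. This count is known from the theory of completely entangled subspaces (Parthasarathy, 2004), and subspaces with vanishing diagonal sums attain it (Bhat, 2006). Steps 1 and 3 adapt those two ideas.

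The second inequality in (8) shows that the high gain does not amplify the noise along $\mathcal V$. With $\theta^2=R$, therefore, $n-\kappa$ eigenvalues of $\Sigma(F)$ remain bounded as $R\to\infty$. By Step 1, the other $\kappa$ eigenvalues are at least $cR$ under every gain.

### 4.2 Trade-off with the control costs

The probing and the noise contribute $\sigma_u^2\operatorname{tr}\Psi_1$ and $\sigma_w^2\operatorname{tr}\Psi_2$ to the stationary state variance. Each trace limits how small an eigenvalue of $\Psi_1$ can be.

**Lemma 5.** Every $F\in\mathcal F$ satisfies
$$
\mu_n(\Psi_1)\ge\frac{c}{\operatorname{tr}\Psi_2},\qquad \mu_n(\Psi_1)\ge\frac{c}{(\operatorname{tr}\Psi_1)^{d-1}} .
$$

*Proof.* We again use (3). Since $K=B_0^\top\bar A$ and $\Phi_2\succeq I+\bar A\bar A^\top$, we have $1+\|K\|^2\le\operatorname{tr}\Phi_2$. The first bound follows from (7).

For the second, fix $v$ and put $s=\|p_vG\|_2$ and $L=\|G\|_2\ge1$. By (6), it suffices to prove
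$$
\|v\|\le CL^{d-1}s. \tag{9}
$$
By (1), we can write $d=a+b$ with $0\le a\le m$ and $b=\nu_{a+1}$. We bound the first $b$ coefficients of $p_v$ one at a time, and the rest by a determinant of order $a$.

Write $p_v=\sum_{l\ge0}p_lz^l$. Define $p^{(l)}=\sum_{k\ge l}p_kz^{k-l}$ and $s_l=\|p^{(l)}G\|_2$. Evaluation at $z=0$ gives $\|p_l\|\le s_l$. From $zp^{(l+1)}=p^{(l)}-p_l$ we get
$$
s_{l+1}\le s_l+L\|p_l\|\le2Ls_l .
$$
Hence $\|p_l\|\le s_l\le(2L)^ls$. Since $b\le d$, the coefficients with $l<b$ are at most $CL^{d-1}s$ in norm.

Only the first $a$ entries of $p^{(b)}$ can be nonzero, because $\nu_i\le b$ for $i>a$. If $a=0$, then (9) is proved. Otherwise, let $q=(q_1,\dots,q_a)$ be those entries, and let $G_a$ be the leading $a\times a$ block of $G$. The row $f=qG_a$ consists of the first $a$ entries of $p^{(b)}G$, so $\|f\|_2\le s_b$. On the unit circle, Cramer's rule and Hadamard's inequality give
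$$
|q_i|\,|\det G_a|\le\|f\|\,\|G\|_{\mathrm F}^{a-1}.
$$
Take geometric means of both sides. Since $\mathsf M(\det G_a)\ge|\det G_a(0)|=1$, we obtain from (2)
$$
2^{-n}\|q_i\|_2\le\mathsf M(q_i)\le s_bL^{a-1}\le2^bL^{d-1}s .
$$
This bounds the remaining coefficients and proves (9). ∎

Both bounds are attained, up to constants, by the same gain.

**Theorem 6.** There is $P_0\ge1$ such that, for all $R\ge1$ and $P_1,P_2\ge P_0$,
$$
\sup\big\{\Gamma(F):F\in\mathcal F,\ \operatorname{tr}\Psi_1\le P_1,\ \operatorname{tr}\Psi_2\le P_2\big\}
\asymp\frac{\min\{R,\ P_1^{d-1},\ P_2\}}{R}.
$$

*Proof.* Put $Q=\min\{R,P_1^{d-1},P_2\}\ge1$. For a feasible gain, Lemma 5 and $\Psi_2\succeq I$ give
$$
\mu_n(\Sigma)\ge1+R\mu_n(\Psi_1)\ge cR/Q .
$$
Thus $\Gamma(F)\le CQ/R$ by (4).

If $d=1$, then $Q=1$. The gain $F_0$ is feasible for large $P_0$, and the term $m/R$ in (4) gives the lower bound.

Suppose $d\ge2$ and let $\theta\ge1$. For $1\le k\le d$, let $\eta_k$ have the entry $\theta^{l-1}$ in each cell $(i,l)\in\mathcal D_k$ and zeros elsewhere. Put $\eta_0=0$. These diagonals have all their cells, so
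$$
\eta_k^\top A_0=\theta\,\eta_{k-1}^\top,\qquad \eta_k^\top B_0=e_k^\top,
$$
where $e_k$ is the $k$th unit vector of $\mathbb R^m$. Let row $k$ of $K$ be $-\theta\eta_{k-1}^\top$ for $k\le d$, and let the other rows vanish.

Then $\eta_k^\top\bar A=0$ for all $k\le d$, and hence $K\bar A=0$. Consequently $\bar A^t=A_0^{t-1}\bar A$ for $t\ge1$, so $\bar A$ is nilpotent. We also have $\|KB_0\|\le\theta$ and $\|K\|\le C\theta^{d-1}$. Summing the Gramian series and using (3), we find a constant $P_0\ge1$ with
$$
\operatorname{tr}\Psi_1\le P_0\theta^2,\qquad\operatorname{tr}\Psi_2\le P_0\theta^{2d-2}. \tag{10}
$$
Since $\|\eta_d\|\ge\theta^{d-1}$, the unit vector $v=T^\top\eta_d/\|T^\top\eta_d\|$ satisfies
$$
v^\top A_F=0,\qquad v^\top\Sigma v=1+R\|v^\top B\|^2\le1+CR\,\theta^{2-2d}. \tag{11}
$$

Now choose $\theta$ by
$$
\theta^{2d-2}=\min\{R,\ (P_1/P_0)^{d-1},\ P_2/P_0\}.
$$
This value is at least $1$ and lies between $cQ$ and $R$. The gain is feasible by (10), and (11) gives $\mu_n(\Sigma)\le CR/Q$. Therefore $\Gamma(F)\ge cQ/R$. ∎

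**Corollary 7.** Let $R\ge1$. Every gain that minimizes $\operatorname{tr}\Psi_1$, minimizes $\operatorname{tr}\Psi_2$, or maximizes the right side of (5) has $\Gamma(F)\asymp1/R$. If $m\in\{1,n\}$, no gain has a better order. If $1<m<n$, then
$$
\frac1{n+m}\le\sup_{F\in\mathcal F}\Gamma(F)\le\frac{n-\kappa}{n+m}+\frac CR .
$$

*Proof.* Comparison with $F_0$ shows that each of the named gains has $\operatorname{tr}\Psi_1\le C$ or $\operatorname{tr}\Psi_2\le C$. Lemma 5 and (4) give the first claim. The second follows from Lemma 5 with $d=1$. In the last claim, the lower bound follows from (11) as $\theta\to\infty$. The upper bound follows from $\mu_\kappa(\Sigma)\ge cR$ and $\Sigma\succeq I$. ∎

For $1<m<n$, feedback can thus keep the error at order $1/N$ against any given probing power. Theorem 6 also states the price. An improvement by a large factor $Q\le R$ requires $\operatorname{tr}\Psi_2$ of order $Q$ and $\operatorname{tr}\Psi_1$ of order $Q^{1/(d-1)}$. Both traces must grow, although the bound (5) rewards making them small.

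This protection does not depend on the adversary using white noise or least squares. It also holds for finite samples, in the minimax sense.

**Proposition 8.** Let $F\in\mathcal F$, and let $v,e$ be orthonormal vectors with $v^\top A_F=0$. For $j\ge1$, put
$$
J=j\,(1+mR\|v^\top B\|^2),\qquad A'=A+J^{-1/2}ev^\top .
$$
Then $F$ also stabilizes $(A',B)$. Suppose the adversary knows $B$ and $F$ and chooses $r_t$ by any causal, possibly randomized, rule satisfying $\sum_{t<j}\mathbb E_A\|r_t\|^2\le jm\sigma_u^2$. Every estimator $\hat A$ based on the data up to time $j$ satisfies
$$
\max\big\{\mathbb E_A\|\hat A-A\|_{\mathrm F}^2,\ \mathbb E_{A'}\|\hat A-A'\|_{\mathrm F}^2\big\}\ge\frac1{8J}.
$$

*Proof.* The two closed-loop matrices map $\mathbb R^n$ into $v^\perp$ and agree on $v^\perp$. Hence they have the same eigenvalues.

We apply Le Cam's two-point argument. We have $v^\top x_0=v^\top w_0$ and $v^\top x_{t+1}=v^\top Br_t+v^\top w_{t+1}$. By the chain rule, the Kullback–Leibler divergence of the data law under $A$ from that under $A'$ is
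$$
\frac1{2J\sigma_w^2}\sum_{t<j}\mathbb E_A(v^\top x_t)^2\le\frac12 .
$$
By Pinsker's inequality, the total variation distance is at most $1/2$. Every matrix $\hat A$ satisfies $\|\hat A-A\|_{\mathrm F}^2+\|\hat A-A'\|_{\mathrm F}^2\ge1/(2J)$. Integrating against the minimum of the two laws shows that the two risks sum to at least $1/(4J)$. ∎

For the gain constructed in Theorem 6, (11) gives $1/J\ge cQ/(jR)$, the same order as for least squares.

### 4.3 Single-input plants

When $m=1$, feedback can change only the constant in front of $1/R$. We determine the best constant. Write
$$
\operatorname{adj}(I-zA)B=V\pi(z),\qquad \pi(z)=[1\ z\ \cdots\ z^{n-1}]^\top .
$$
The matrix $V$ is the controllability matrix times a unit triangular matrix, so it is invertible. For $0\le k\le n-1$, let $b_k\in\mathbb R^n$ be the coefficient vector of
$$
q_k(z)=(1-z)^k(1+z)^{n-1-k},
$$
and put $\Omega=\max_k\|V^{-\top}b_k\|^2$.

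**Theorem 9.** If $m=1$, then
$$
\sup_{F\in\mathcal F}\operatorname{tr}\Psi_1(F)^{-1}=\Omega,\qquad
\lim_{R\to\infty}R\sup_{F\in\mathcal F}\Gamma(F)=\frac{\Omega+1}{n+1}.
$$
For a maximizing $k$, the first supremum is approached by placing one pole at $0$, $k$ poles at $\rho$ and $n-1-k$ poles at $-\rho$, and letting $\rho\uparrow1$.

*Proof.* *Step 1: reduction to polynomials.* Put $\chi(z)=\det(I-zA_F)$. By pole placement, $\chi$ ranges over the real polynomials of degree at most $n$ with $\chi(0)=1$ and no zero in the closed unit disc. Cramer's rule shows that $\operatorname{adj}(I-zA_F)B$ does not depend on $F$. Hence $(I-zA_F)^{-1}B=V\pi/\chi$, and
$$
\Psi_1=V\mathcal TV^\top,
$$
where $\mathcal T$ is the $n\times n$ Toeplitz matrix with symbol $1/|\chi|^2$.

Identify a polynomial in two variables $z,\zeta$ with its coefficient matrix. For $\deg h\le k$, define
$$
S_k[h]=\frac{h(z)h(\zeta)-(z\zeta)^kh(1/z)h(1/\zeta)}{1-z\zeta}.
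$$
The inversion formula of Gohberg and Semencul (1972) states that $\mathcal T^{-1}=S_n[\chi]$. Therefore
$$
\Psi_1^{-1}=V^{-\top}S_n[\chi]V^{-1}. \tag{12}
$$

Let $\mathcal P_k$ be the set of real polynomials $h$ of degree at most $k$ with $h(0)=1$ and no zero in the open unit disc. Applying the inversion formula to $h(\rho z)$ and letting $\rho\uparrow1$ shows that $S_k[h]\succeq0$ for $h\in\mathcal P_k$. This includes $S_0[1]=0$. Direct substitution also gives
$$
S_k[(1\pm z)h]=(1\pm z)(1\pm\zeta)\,S_{k-1}[h]\qquad(\deg h\le k-1). \tag{13}
$$
Since $S_1[1]=1$, repeated use of (13) gives $S_n[q_k]=b_kb_k^\top$.

*Step 2: one pole may be placed at zero.* Let $\alpha\in(-1,1)$ be the coefficient of $z^n$ in $\chi$, and put
$$
\tilde\chi(z)=\frac{\chi(z)-\alpha z^n\chi(1/z)}{1-\alpha^2}.
$$
By Rouché's theorem, $\tilde\chi\in\mathcal P_{n-1}$. Expansion gives $S_n[\chi]=(1-\alpha^2)S_n[\tilde\chi]\preceq S_n[\tilde\chi]$.

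*Step 3: the other poles may be moved to $\pm1$.* We claim that for each $f\in\mathcal P_{n-1}$ there are weights $\omega_k\ge0$ with sum $1$ such that
$$
S_n[f]\preceq\sum_{k=0}^{n-1}\omega_kb_kb_k^\top. \tag{14}
$$
We use induction on $n$. For $n=1$, both sides equal $1$. For $n\ge2$, factor $f=(1+\beta z+\delta z^2)h$ as follows.

- If $f$ has a real zero or has degree less than $n-1$, take $\delta=0$, $|\beta|\le1$ and $h\in\mathcal P_{n-2}$.
- Otherwise, split off a pair of conjugate zeros. Then $0<\delta\le1$, $|\beta|\le2\sqrt\delta$ and $h\in\mathcal P_{n-3}$.

In both cases $|\beta|\le1+\delta$. Fix $\delta$ and $h$. Then $S_n[f]$ is a quadratic polynomial in $\beta$ with leading coefficient
$$
S_n[zh]=z\zeta\,S_{n-2}[h]\succeq0 .
$$
It is therefore convex in the semidefinite order, and it lies below a convex combination of its values at $\beta=\pm(1+\delta)$.

At these endpoints, $f$ becomes $(1\pm z)h_\pm$ with $h_\pm=(1\pm\delta z)h\in\mathcal P_{n-2}$. Apply (13), and then the induction hypothesis to $S_{n-1}[h_\pm]$. Multiplication by $(1\pm z)(1\pm\zeta)$ is a congruence of coefficient matrices, so it preserves the order. It also maps each rank-one term in (14) for dimension $n-1$ to one for dimension $n$. This proves (14).

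*Step 4: conclusion.* Equations (12) and (14), with Step 2, give $\operatorname{tr}\Psi_1^{-1}\le\Omega$. The stated poles correspond to $\chi(z)=q_k(\rho z)$. For this choice $S_n[\chi]\to b_kb_k^\top$ as $\rho\uparrow1$, so the supremum equals $\Omega$.

Finally,
$$
(n+1)R\,\Gamma(F)=\operatorname{tr}(\Psi_1+\Psi_2/R)^{-1}+1
$$
increases with $R$ to $\operatorname{tr}\Psi_1^{-1}+1$. Interchanging the suprema over $R$ and $F$ gives the second formula. ∎

Polynomials with all zeros at $\pm1$ also appear as the vertices of the convex hull of the Schur stability region (Fam and Meditch, 1978). That fact alone does not give Theorem 9, because $\operatorname{tr}\Psi_1^{-1}$ is an indefinite quadratic form in the coefficients of $\chi$.

## 5. Numerical Examples

All values below come from closed-form expressions.

First, consider the plant in Section 5 of Teranishi and Kogiso (2022), which has $n=4$ and $m=2$. It satisfies $\det[B\ AB]\approx0.063\ne0$. Its indices are therefore $(2,2)$, so $\kappa=3$ and $d=2$. Exactly one eigenvalue of its Gramian can be driven to zero. Corollary 7 gives $\sup_F\Gamma(F)\to1/6$ as $R\to\infty$, whereas $\Gamma\to0$ under trace minimization.

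Next, consider
$$
A=\begin{bmatrix}0&0&0\\1&0&0\\0&0&0\end{bmatrix},\qquad
B=\begin{bmatrix}1&0\\0&0\\0&1\end{bmatrix},\qquad
F=\begin{bmatrix}0&0&0\\-\theta&0&0\end{bmatrix}.
$$
For $\theta\ge1$, this is the gain of Theorem 6. It satisfies $\operatorname{tr}\Psi_1=3+\theta^2$, $\operatorname{tr}\Psi_2=4+\theta^2$ and
$$
5\Gamma(F)=\frac2R+\frac1{R+1}+\frac{2R+3+(R+1)\theta^2}{(R+1)(R+2+\theta^2)} .
$$
For $R=100$, the trace minimizer $\theta=0$ gives $\Gamma\approx0.0099$, and $\theta=10$ gives $\Gamma\approx0.107$. All closed-loop poles are zero in both cases, so the degree of stability does not explain the difference.

Finally, consider a single delay line of length $n$, for which $V=I$. The coefficients of each $q_k$ are bounded in magnitude by those of $(1+z)^{n-1}$, so $\Omega=\binom{2n-2}{n-1}$. The gain $F=0$ minimizes both the spectral radius and $\operatorname{tr}\Psi_1$, and it gives $\Psi_1=I$. By Theorem 9,
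$$
\lim_{R\to\infty}\frac{\sup_F\Gamma(F)}{\Gamma(0)}=\frac{\binom{2n-2}{n-1}+1}{n+1}.
$$
For $n=10$, the ratio is about $4420$, or 12 bits of the security parameter. Approaching it requires a very large variance ratio and a loop close to instability, so it should be read as an upper limit on what feedback can provide.

## 6. Conclusion

This paper determined how much static state feedback can hinder a probing adversary. The number of nonempty diagonals in the diagram of controllability indices is the number of Gramian eigenvalues that feedback cannot suppress. The number of complete diagonals fixes the exponent in the trade-off between estimation error and the trace of the input Gramian. Plants with $1<m<n$ can cancel the order of the advantage gained by strong probing, at the cost given by Theorem 6. Single-input plants cannot, and their best constant is given by Theorem 9.

The constants in Theorems 4 and 6 depend on the plant and have not been optimized. Two questions remain open: the exact limit in Corollary 7 when $n-\kappa\ge2$, and the optimal decay of the intermediate eigenvalues under a constraint on $\operatorname{tr}\Psi_1$ alone.
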